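\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\am}{\overline{\alpha}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{One heat flux for a continuum of heat transfer coefficients in mixed parabolic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat conduction problems $S_\alpha$ in a bounded $C^3$ domain of $\R^n$, $n\ge2$, with heat transfer coefficient $\alpha$ on a portion $\Gamma_1$ of the boundary and a controlled flux on the remaining portion $\Gamma_2$. We look for a flux that does not depend on $\alpha$. We assume that the portions meet along a $C^2$ interface near one point, and the flux acts on an arbitrarily small neighborhood of that point in $\Gamma_2$. If $\alpha$ ranges over a compact interval and the initial temperature is analytic in $\alpha$, one flux of norm at most $\exp(CL^3\log L)$ brings all the systems within $e^{-L}$ of zero at a prescribed time. Some analytic data require a norm $\exp(cL\log L)$. Any finite family of the systems can be brought exactly to zero by one flux, with cost $\exp(C/T^3)$ in time $T\le1$. For an infinite bounded set of coefficients this is impossible. No analyticity of the boundary and no geometric control condition is needed. Finally, we prove uniform approximate controllability, without a cost estimate, over the whole range $0\le\alpha\le\infty$.
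\end{abstract}

\textbf{2020 Mathematics Subject Classification:} Primary: 93B05; Secondary: 35K05, 35B60, 49J20.

\textbf{Keywords:} Mixed boundary conditions, Heat transfer coefficient, Simultaneous controllability, Ensemble controllability, Cost of the control.

\section{Introduction}

Let $\Omega$ be a bounded domain of $\R^n$, $n\ge2$, with boundary $\Gamma$ of class $C^3$, divided into two disjoint measurable portions $\Gamma_1$ and $\Gamma_2$. Throughout the paper we assume that they have a regular junction point:
\begin{itemize}
\item[(J)] near some $x_0\in\Gamma$, the portions $\Gamma_1$ and $\Gamma_2$ are the two sides of a $C^2$ hypersurface of $\Gamma$ through $x_0$ (the point $x_0$ itself if $n=2$).
\end{itemize}
Elsewhere the partition is arbitrary. We fix $\gamma=\Gamma_2\cap B(x_0,\varrho)$, with $\varrho>0$ as small as we wish. On a time interval $(0,T)$, the problems $S$ and $S_\alpha$, $0\le\alpha<\infty$, are respectively
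\begin{equation}\label{S}
\frac{\partial u}{\partial t}-\Delta u=g,\qquad u\big|_{\Gamma_1}=b,\qquad -\frac{\partial u}{\partial\nu}\Big|_{\Gamma_2}=q,\qquad u(0)=v,
\end{equation}
\begin{equation}\label{Sa}
\frac{\partial u}{\partial t}-\Delta u=g,\quad -\frac{\partial u}{\partial\nu}\Big|_{\Gamma_1}=\alpha(u-b),\quad -\frac{\partial u}{\partial\nu}\Big|_{\Gamma_2}=q,\quad u(0)=v.
\end{equation}
Here $u$ is the temperature, $g$ the internal energy, $b$ the exterior temperature, $q$ the heat flux and $\alpha$ the heat transfer coefficient. We regard $S$ as the case $\alpha=\infty$. By subtracting a reference trajectory, we take $g=0$ and $b=0$ unless we say otherwise.

We use the notation
\[
H=L^2(\Omega),\quad V=H^1(\Omega),\quad V_0=\{\eta\in V:\eta|_{\Gamma_1}=0\},\quad \cQ=L^2(0,T;L^2(\gamma)),
\]
\[
a_\alpha(u,\eta)=\int_\Omega\nabla u\cdot\nabla\eta+\alpha\int_{\Gamma_1}u\eta ,
\]
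and we extend the elements of $\cQ$ by zero to $\Gamma_2$. The state of $S_\alpha$ with initial temperature $v_\alpha\in H$ is the unique $u_\alpha\in L^2(0,T;V)\cap H^1(0,T;V')$ such that \cite{Li}
\begin{equation}\label{var}
\langle\dot u_\alpha,\eta\rangle+a_\alpha(u_\alpha,\eta)=-\int_{\Gamma_2}q\eta\quad\forall\eta\in V,\qquad u_\alpha(0)=v_\alpha .
\end{equation}
For $\alpha=\infty$ we replace $V$ by $V_0$ and $a_\alpha$ by $a_0$. Given a set $\cA$ of coefficients and a tolerance $\varepsilon\ge0$, we formulate the following control problem:
\begin{equation}\label{P}
\text{find one}\quad q\in\cQ\quad\text{such that}\quad\|u_\alpha(T)\|_H\le\varepsilon\quad\forall\alpha\in\cA .
\end{equation}
Its cost is the least norm of such a $q$.

In \cite{TBG}, Tarzia, Bollo and Gariboldi proved that the distributed-boundary optimal controls of $S_\alpha$ converge to that of $S$ when $\alpha\to\infty$; see \cite{BGT} for flux controls. Thus the precise value of $\alpha$ matters little when it is large. Problem \eqref{P} asks whether the body can be controlled without knowing this value. For one system, null controllability was proved in \cite{FGGP} for bounded Robin coefficients and in \cite{CR} for mixed Dirichlet--Neumann conditions, with a control that depends on the boundary condition. In \cite{BM}, Burq and Moyano controlled two systems, the Dirichlet and the Neumann one, by the same interior control. The results known to us on several parabolic equations with one boundary control rely on dimension one (see the survey \cite{ABGT}), on a product geometry \cite{BBGO}, or on a geometric control condition \cite{AL}. For a continuum of parameters, \eqref{P} is a problem of ensemble controllability, which is surveyed in \cite{LL}.

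Under (J), and for every $T>0$ and $1\le\am<\infty$, we obtain the following results.
\begin{itemize}
\item[a)] If $\cA=[0,\am]$ and $v_\alpha$ is analytic in $\alpha$ (for instance, independent of $\alpha$), then \eqref{P} is solvable for $\varepsilon=e^{-L}$, $L\ge2$, with cost at most $\exp(CL^3\log L)$. For some analytic data and large $L$ the cost is at least $\exp(cL\log L)$, so that no bound polynomial in $1/\varepsilon$ holds in this class (Theorem \ref{main1}).
\item[b)] If $\cA\subset[0,\am]$, then \eqref{P} is solvable with $\varepsilon=0$ for all initial data if and only if $\cA$ is finite (Theorem \ref{main2}).
\item[c)] If $\cA=[0,\infty]$ and $v_\alpha$ is continuous in $\alpha$, then \eqref{P} is solvable for every $\varepsilon>0$, even with a target that depends continuously on $\alpha$ (Theorem \ref{main3}).
\end{itemize}
The upper bounds in a) and b) use that $\alpha$ is bounded and that $\gamma$ reaches the junction. We do not determine the optimal power of $L$ in a).

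By duality, a flux observes only the sum of the adjoint states, and the terms must be recovered from it. The information comes from the logarithmic singularities of Robin--Neumann solutions at the junction (see \cite{CD} for these). The idea that a singular point can force uniqueness is familiar from scattering theory \cite{BPS}. Our main task is to make it quantitative for solutions that may vanish to a very high order, on a boundary that has only three derivatives.

In Section 2 we pass to the moments in $\alpha$ of the adjoint states and bound their order of vanishing at $x_0$. In Section 3 we study a flat junction by Kondrat'ev's transform \cite{Ko} and construct a left inverse without poles. In Section 4 we select a scale at which the flat model is accurate enough, and we deduce an observability inequality. In Section 5 we prove a) and b), and in Section 6 we prove c).

\section{Systems $S_\alpha$ and their Corresponding Cascade of Moments}

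We fix $\am\ge1$ and $\beta=2\am$. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $\Omega$, $\Gamma_1$, $\gamma$ and $\am$.

Let $A_\alpha$ be the self-adjoint operator of the form $a_\alpha$. Let $T\le1$, let $\cA\subset[0,\am]$ be finite, and let $f_\alpha\in H$ satisfy $\sum_{\alpha\in\cA}\|f_\alpha\|_H=1$. The adjoint states, with time reversed, are $p_\alpha(t)=e^{-tA_\alpha}f_\alpha$. Adding an elliptic variable $y$ as in \cite{LR}, we define
\begin{equation}\label{mom}
\psi_k(\cdot,y)=e^{-C/T}\sum_{\alpha\in\cA}(\alpha/\beta)^k\cosh\big(y\sqrt{A_\alpha}\big)\,p_\alpha(T),\qquad k\ge0 .
\end{equation}
We have $(1+\sqrt\lambda)e^{\sqrt\lambda-T\lambda}\le e^{1/T}$ for $\lambda\ge0$. Hence, for a suitable $C$ in \eqref{mom}, these functions satisfy in $\Omega\times(-1,1)$, in the weak sense,
\begin{equation}\label{casc}
\Delta\psi_k=0,\qquad-\frac{\partial\psi_k}{\partial\nu}=\beta\,\mathbf 1_{\Gamma_1}\psi_{k+1}\ \text{ on }\Gamma\times(-1,1),\qquad\|\psi_k\|_{H^1}\le2^{-k}.
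\end{equation}
We call any sequence $\Psi=(\psi_k)_{k\ge0}$ satisfying \eqref{casc} a \emph{cascade}, and we set
\[
|\Psi|_0=\Big(\sum_k\|\psi_k(\cdot,0)\|_H^2\Big)^{1/2}.
\]
If $\cA$ has $N$ elements, the polynomial with roots $\alpha/\beta$ also gives
\begin{equation}\label{rec}
\psi_{k+N}=\sum_{i<N}c_i\psi_{k+i}\qquad\forall k\ge0,
\end{equation}
with numbers $c_i$ that depend only on $\cA$.

Near a point of $\Gamma$ we use normal coordinates: $z_1,\dots,z_{n-1}$ are $C^2$ coordinates of the nearest point of $\Gamma$, $z_n$ is the distance to $\Gamma$, and $z_{n+1}=y$. Laplace's equation becomes $\dv(G\nabla\psi)=0$, with $G$ of class $C^1$ and $G_{nj}=0$ for $j\ne n$. After even reflection across $\Pi=\{z_n=0\}$, the matrix $G$ is Lipschitz and
\begin{equation}\label{refl}
\dv(G\nabla\psi_k)=h_k\delta_\Pi,\qquad|h_k|\le C|\psi_{k+1}|,
\end{equation}
where $\delta_\Pi$ is the surface measure of $\Pi$. At $(x_0,0)$ we center the coordinates, and by (J) we choose them so that $G(0)=I$ and $\Gamma_1=\{z_n=0,\ z_1>0\}$ up to a null set. We denote by $B_r^+$ the half ball $\{|z|<r,\ z_n>0\}$ of $\R^{n+1}$ in these coordinates.

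We shall twice add two more variables, and we write $\xi=z_{n+2}+iz_{n+3}$. Since $\xi^K$ is harmonic for every integer $K\ge0$, the functions $\xi^K\psi_k$ satisfy the equations in \eqref{casc} and \eqref{refl} in dimension $n+3$.

\begin{lemma}\label{carl}
Let $G$ be a symmetric, uniformly elliptic, Lipschitz matrix in a ball $B_{2\rho}$ of $\R^m$. There is a function $w$, with $|z|/C\le w\le C|z|$ and $|\nabla w|\le C$, that has the following property. Let $\Pi$ be any hyperplane, let $u\in H^1$ have compact support in $B_\rho\setminus\{0\}$, and let $\dv(G\nabla u)=f+h\delta_\Pi$ with $f\in L^2$, $h\in L^2(\Pi)$. Then, for $\tau\ge C$,
\begin{equation}\label{Itau}
\begin{split}
I_\tau(u):={}&\tau\int w^{1-2\tau}\big(|\nabla u|^2+\tau^2w^{-2}|u|^2\big)+\tau^2\int_\Pi w^{-2\tau}|u|^2\\
\le{}& C\int w^{2-2\tau}|f|^2+C\tau\int_\Pi w^{1-2\tau}|h|^2 .
\end{split}
\end{equation}
Here $C$ depends only on $m$, $\rho$ and the ellipticity and Lipschitz constants.
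\end{lemma}

\begin{proof}
For $h=0$ and without the integrals on $\Pi$, \eqref{Itau} is the Carleman estimate of Escauriaza and Vessella \cite{EV}. In the form given in \cite{NRT}, it holds for all $u\in H^2$ with compact support in $B_{2\rho}\setminus\{0\}$.

Let $\eta\in H^1_0(B_{2\rho})$ vanish near $0$ and let $|a|\le3\tau$. Integrating the derivative of $w^a|\eta|^2$ in the direction normal to $\Pi$, we get
\begin{equation}\label{trace}
\tau\int_\Pi w^a|\eta|^2\le C\int w^{a+1}\big(|\nabla\eta|^2+\tau^2w^{-2}|\eta|^2\big).
\end{equation}
So it suffices to bound the first term of $I_\tau(u)$.

Suppose that $u=0$ in $B_{2\delta}$. Let $\eta\in H_0^1(\{\delta<|z|<2\rho\})$ solve
\[
\dv(G\nabla\eta)-C_0\tau^2w^{-2}\eta=h\delta_\Pi ,
\]
where $C_0$ is a large constant. Testing with $w^{-2\tau}\overline\eta$ and using \eqref{trace} with $a=-1-2\tau$, we obtain
\[
E:=\int w^{-2\tau}\big(|\nabla\eta|^2+\tau^2w^{-2}|\eta|^2\big)\le\frac C\tau\int_\Pi w^{1-2\tau}|h|^2 .
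\]
Take a cutoff $\chi$ supported in this annulus, equal to $1$ on the support of $u$, with $|\nabla^j\chi|\le C|z|^{-j}$ for $j\le2$. Then $f_1=\dv(G\nabla(u-\chi\eta))$ belongs to $L^2$, and $\int w^{2-2\tau}|f_1-f|^2\le C\tau^2E$. Thus $u-\chi\eta\in H^2$ and the quoted estimate applies to it. Since $I_\tau(\chi\eta)\le C\tau E$, \eqref{Itau} follows.
\end{proof}

In the next result it is essential that the bound on $k$ does not depend on $r$.

\begin{proposition}\label{order}
There is $r_0\in(0,1/2)$ with the following property. If $L\ge2$ and $\Psi$ is a cascade with $|\Psi|_0\ge e^{-L}$, then there is an integer $M\le CL$ such that
\begin{equation}\label{van}
\max_{k\le M}\|\psi_k\|_{H^1(B_r^+)}\ge r^M\qquad\forall r\le r_0 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We extend $\Psi$ evenly to the double of $\Omega\times(-1,1)$ across $\Gamma\times(-1,1)$, which is connected. In a coordinate ball $B_{2\rho}$ with arbitrary center, we apply \eqref{Itau} to $\chi\psi_k$, where $\chi$ is supported in $\{r/2<|z|<\rho\}$ and equals $1$ on $\{r\le|z|\le\rho/2\}$. We sum over $k$. By \eqref{refl}, the integrals of $h_k$ are absorbed for large $\tau$. With $c$ small and independent of $r$, and with $\ell^2$ norms in $k$, we obtain
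\[
\|\Psi\|^2_{H^1(B_{c\rho})}\le C_r^{\,\tau}\|\Psi\|^2_{H^1(B_r)}+Ce^{-\tau}\qquad\forall\tau\ge C .
\]
Optimizing in $\tau$ gives $\|\Psi\|_{H^1(B_{c\rho})}\le C_r\|\Psi\|_{H^1(B_r)}^{\vartheta}$ with $\vartheta=\vartheta(r)>0$. The radius $c\rho$ is locally uniform with respect to the center. Therefore finite chains of balls give, for each small fixed $\rho'$,
\[
|\Psi|_0\le C\|\Psi\|_{H^1(\Omega\times(-1/2,1/2))}\le C\|\Psi\|^{\vartheta}_{H^1(B^+_{\rho'})},
\]
where now $C$ and $\vartheta$ depend on $\rho'$. Since $\|\psi_k\|_{H^1}\le2^{-k}$, there is $k_0$ such that
\begin{equation}\label{k0}
k_0\le CL,\qquad\|\psi_{k_0}\|_{H^1(B^+_{\rho'})}\ge e^{-CL}.
\end{equation}

\textbf{Step 2.} We now work at $(x_0,0)$ in dimension $n+3$, with a cutoff $\chi$ as above. We fix a large integer $\tau_*$, and for an integer $J\ge1$ we put
\[
\varphi_j=\xi^{\tau_*}\psi_{k_0+j},\qquad\tau_j=\tau_*+(J-j)/2,\qquad0\le j\le J.
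\]
Then $w^{1-2\tau_j}=w^{-2\tau_{j+1}}$, and $C\tau_j\le\tau_{j+1}^2$ by the choice of $\tau_*$. So \eqref{refl} and \eqref{Itau} give, for $j<J$,
\[
I_{\tau_j}(\chi\varphi_j)\le e_j+\tau_{j+1}^2\int_\Pi w^{-2\tau_{j+1}}|\chi\varphi_{j+1}|^2 .
\]
The term $e_j$ contains the derivatives of $\chi$, and
\[
e_j\le C_1^{2\tau_0}\big(1+r^{-2\tau_0-4}X^2\big),\qquad X=\max_{k\le k_0+J}\|\psi_k\|_{H^1(B_r^+)},
\]
with $C_1\ge1$ independent of $r$, $J$ and $\rho'$. The term on $\Pi$ is at most $I_{\tau_{j+1}}(\chi\varphi_{j+1})$. For $j=J-1$ it is bounded by a constant, because $|\xi|\le Cw$. Hence
\[
I_{\tau_0}(\chi\varphi_0)\le CJC_1^{2\tau_0}\big(1+r^{-2\tau_0-4}X^2\big).
\]
We fix $\rho'<\min\{1,\rho/4\}$ so small that $w\le(eC_1)^{-1}$ in $B_{2\rho'}$, and we take $r\le r_0=\rho'/2$. Integrating only over $B^+_{\rho'}\times\{\rho'/2<|\xi|<\rho'\}$ and using \eqref{k0}, we see that the left-hand side is at least $(eC_1)^{2\tau_0}e^{-CL}$. Thus
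\[
e^{J-CL}\le CJ\big(1+r^{-2\tau_0-4}X^2\big).
\]
If $J$ is a large multiple of $\lceil L\rceil$, this forces $X\ge r^{\tau_0+2}$, and \eqref{van} holds.
\end{proof}

\section{The Model Problem at the Junction}

From now on $m=n+3$. We define
\[
\Sp=\{\theta\in\R^m:|\theta|=1,\ \theta_n>0\},\quad\Sigma_1=\partial\Sp\cap\{\theta_1>0\},\quad\Sigma_2=\partial\Sp\cap\{\theta_1<0\},
\]
and $\lambda(\zeta)=\zeta(\zeta+m-2)$. In this section the constants depend only on $m$.

The Neumann eigenvalues of $\Sp$ are $\lambda(l)$, $l=0,1,\dots$ The corresponding eigenspace $\mathcal Y_l$ consists of the homogeneous harmonic polynomials of degree $l$ that are even in $z_n$. Every homogeneous polynomial $Y$ of degree $l$ on $\{z_n=0\}$ is the trace of an element of $\mathcal Y_l$, namely of $\sum_j(-z_n^2)^j\Delta^jY/(2j)!$.

\begin{lemma}\label{poly}
For $Y\in\mathcal Y_l$ and $i=1,2$, we have
\[
\|Y\|^2_{H^1(\Sp)}\le(l+2)^C\int_{\Sigma_i}|\theta_1|\,|Y|^2 .
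\]
\end{lemma}

\begin{proof}
We may assume that $Y$ is real. Let $\omega=e^{-|z|^2/2}$, $I_0=\int_{z_n=0}Y^2\omega$ and $I_1=\int_{z_n>0}z_nY^2\omega$. Integration by parts in $\{z_n>0\}$ gives
\[
2\int Y\partial_nY\,\omega=I_1-I_0,\qquad\int z_n|\nabla Y|^2\omega=lI_1-\tfrac12(I_1-I_0).
\]
The field $|\nabla Y|^2\nabla z_n-2\partial_nY\nabla Y$ is divergence free, so that
\[
0\le\int_{z_n=0}|\nabla Y|^2\omega=\int\big(z_n|\nabla Y|^2-2lY\partial_nY\big)\omega=\big(l+\tfrac12\big)I_0-\tfrac12I_1 .
\]
In polar coordinates the radial factors of $I_1$ and $I_0$ have ratio $2l+m-1$. Hence $\int_\Sp\theta_nY^2\le\int_{\partial\Sp}Y^2$.

On the unit sphere of $\R^m$, and on the sphere $\partial\Sp$, the polynomials of degree at most $l$ form a rotation invariant space of dimension at most $(l+1)^m$. So on either sphere $\sup Y^2\le C(l+1)^m\int Y^2$. A band of width $c(l+1)^{-m}$ about an equator therefore carries at most half of $\int Y^2$. Applying this to both spheres, we get
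\[
\int_\Sp Y^2\le C(l+1)^m\int_{\partial\Sp}Y^2\le C(l+1)^{2m}\int_{\partial\Sp}|\theta_1|Y^2 .
\]
The antipodal map exchanges $\Sigma_1$ and $\Sigma_2$ and preserves $Y^2$. Since $\|Y\|^2_{H^1(\Sp)}=(1+\lambda(l))\int_\Sp Y^2$, the lemma follows.
\end{proof}

Let $N\ge1$ and $X=H^1(\Sp)^N$. For $v=(v_0,\dots,v_{N-1})\in X$, with $v_N=0$, we define $P(\zeta)v\in X'$ by
\[
\langle P(\zeta)v,\eta\rangle=\sum_{k<N}\Big[\int_\Sp\big(\nabla v_k\cdot\nabla\overline{\eta_k}-\lambda(\zeta-k)v_k\overline{\eta_k}\big)+\int_{\Sigma_1}v_{k+1}\overline{\eta_k}\Big].
\]
The equation $P(\zeta)v=0$ says that the functions $\beta^{-k}|z|^{\zeta-k}v_k(z/|z|)$ solve the equations in \eqref{casc} for a flat junction. We add the observation by setting
\[
\mathcal P(\zeta)v=\big(P(\zeta)v,\ v_0|_{\Sigma_2}\big)\in X'\times L^2(\Sigma_2).
\]
We also use on $X$ the norms $(\|\nabla v\|^2_{L^2}+(1+(\operatorname{Im}\zeta)^2)\|v\|^2_{L^2})^{1/2}$, and on $X'$ their duals. The corresponding operator norms are denoted by $\|\cdot\|_\zeta$. Finally, $\delta(\zeta)=\min\{1,\operatorname{dist}(\zeta,\mathbb Z)\}$.

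\begin{lemma}\label{pencil}
Let $D\ge2$.
\begin{itemize}
\item[i)] If $N\le\operatorname{Re}\zeta\le D$ and $\zeta\notin\mathbb Z$, then $P(\zeta)$ is invertible and $\|P(\zeta)^{-1}\|_\zeta\le(CD/\delta(\zeta))^N$.
\item[ii)] If $j\in[N,D]$ is an integer, then $\|v\|_X\le D^{CN}\|\mathcal P(j)v\|$ for all $v\in X$.
\item[iii)] Let $R\ge1$ and $N+R+1\le d\le D-R-1$. In the strip $|\operatorname{Re}\zeta-d|\le R$ there is a holomorphic family $\Theta(\zeta)$ such that
\[
\Theta(\zeta)\mathcal P(\zeta)=I,\qquad\|\Theta(\zeta)\|_\zeta\le(D^Ne^R)^{CN}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\lambda(l)-\lambda(\zeta)=(l-\zeta)(l+\zeta+m-2)$. For $0\le\operatorname{Re}\zeta\le D$, expansion in eigenfunctions bounds the inverse of the scalar Neumann operator $-\Delta_\Sp-\lambda(\zeta)$ by
\[
C\sup_l\frac{1+l+|\operatorname{Im}\zeta|}{|l-\zeta|}\le\frac{CD}{\delta(\zeta)} .
\]
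Now $P(\zeta)$ is triangular, and its off-diagonal part is bounded by the trace theorem.

(ii) Let $f=P(j)v$. We write $v_k=Y_k+v_k^\perp$, with $Y_k\in\mathcal Y_{j-k}$ and $v_k^\perp$ orthogonal to this space. As in (i), the $k$-th equation gives
\[
\|v_k^\perp\|_{H^1}\le CD\big(\|f\|_{X'}+\|v_{k+1}\|_{H^1}\big).
\]
For $k\ge1$, let $Y'\in\mathcal Y_{j-k+1}$ be the polynomial with trace $\theta_1Y_k$ on $\partial\Sp$. Lemma \ref{poly} shows that $\|Y'\|_{H^1}\le D^C\|Y_k\|_{H^1}$. We test the equation of index $k-1$ with $Y'$. The integral over $\Sp$ vanishes, and what remains is
\begin{equation}\label{pos}
\int_{\Sigma_1}\theta_1|Y_k|^2=\langle f_{k-1},Y'\rangle-\int_{\Sigma_1}v_k^\perp\,\overline{Y'} .
\end{equation}
This is where the junction is used: $\theta_1>0$ on $\Sigma_1$. Lemma \ref{poly} and \eqref{pos} give
\[
\|v_k\|_{H^1}\le D^C\big(\|f\|_{X'}+\|v_{k+1}\|_{H^1}\big),\qquad k\ge1 .
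\]
For $k=0$, Lemma \ref{poly} on $\Sigma_2$ gives $\|Y_0\|_{H^1}\le D^C(\|v_0\|_{L^2(\Sigma_2)}+\|v_0^\perp\|_{H^1})$. We conclude by descending induction from $v_N=0$.

(iii) By (ii), for every integer $j$ with $|j-d|\le R+1$ the operator $\mathcal P(j)$ has a left inverse $Z_j$ of norm at most $D^{CN}$. Summing over these $j$, we define the entire functions
\[
Z(\zeta)=\sum_je^{(\zeta-j)^2/R}\,\frac{\sin\pi(\zeta-j)}{\pi(\zeta-j)}\,Z_j,\qquad E(\zeta)=I-Z(\zeta)\mathcal P(\zeta).
\]
If $|\operatorname{Re}\zeta-d|\le R+2$ and $t=|\operatorname{Im}\zeta|$, the scalar coefficients are bounded by
\[
e^{CR+\pi t-t^2/R}\le e^{CR}(1+t^2)^{-1}.
\]
The last factor pays for the change of norms, and $\|\mathcal P(\zeta)\|_\zeta\le CD^2$. So $\|Z(\zeta)\|_\zeta$ and $\|E(\zeta)\|_\zeta$ are at most $(D^Ne^R)^C$. Since $E(j)=0$ for each of the integers $j$, Schwarz's lemma gives
\[
\|E(\zeta)\|_\zeta\le(D^Ne^R)^C\delta(\zeta)\qquad\text{for }|\operatorname{Re}\zeta-d|\le R .
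\]
By (i), the singularities of $E^NP^{-1}$ in this strip are removable. We put
\[
\Theta(f,h)=\sum_{i<N}E^iZ(f,h)+E^NP^{-1}f .
\]
This family has the required bound, and $\Theta\mathcal P=\sum_{i<N}E^i(I-E)+E^N=I$.
\end{proof}

Because $\Theta$ has no poles, errors at both ends of a long cylinder are damped.

\begin{proposition}\label{cyl}
Let $N,R,d,D$ be as in Lemma \ref{pencil} iii). Let $U\in H^1(\R\times\Sp)^N$ vanish for large $|s|$, where $s$ is the first variable, and suppose that
\[
P(\partial_s+d)U=f_0+f_++f_- .
\]
Here $f_0$ belongs to the dual of $H^1(\R\times\Sp)^N$, with norm $\|f_0\|_*$, and $f_\pm\in L^2$ vanish for large $|s|$. Then
\[
\|U\|_{H^1((0,1)\times\Sp)}\le(D^Ne^R)^{CN}\Big(\|U_0\|_{L^2(\R\times\Sigma_2)}+\|f_0\|_*+\sum_\pm\|e^{\mp Rs}f_\pm\|_{L^2}\Big).
\]
\end{proposition}

\begin{proof}
Let $\widehat U(\zeta)=\int e^{-\zeta s}U\,ds$. For $\operatorname{Re}\zeta=0$ we have
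\[
\widehat U=\Theta(d+\zeta)\big(\widehat f_0,\widehat U_0|_{\Sigma_2}\big)+\sum_\pm\Theta(d+\zeta)\big(\widehat f_\pm,0\big).
\]
We write accordingly $U=U^0+U^++U^-$. Plancherel's theorem gives the bound for $U^0$. The transforms of $U^\pm$ are holomorphic for $|\operatorname{Re}\zeta|\le R$, with uniformly bounded $L^2$ norms on vertical lines. By the Paley--Wiener theorem, their values on $\operatorname{Re}\zeta=\pm R$ are the Fourier transforms of $e^{\mp Rs}U^\pm$. Hence
\[
\|e^{\mp Rs}U^\pm\|_{H^1}\le(D^Ne^R)^{CN}\|e^{\mp Rs}f_\pm\|_{L^2}.
\]
Removing the weight for $0<s<1$ costs a factor $e^{CR}$.
\end{proof}

\section{Estimations from the Boundary Observation}

We now bound a cascade by the trace of its first component on $\gamma$. We treat two cases together:
\begin{itemize}
\item[(I)] a general cascade, with $\Phi(L)=L^3\log L$;
\item[(II)] a cascade that satisfies \eqref{rec}, with $\Phi(L)=L^{3/2}$. In this case the constants may also depend on $N$ and on the $c_i$.
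\end{itemize}

The idea is easiest to see in case (II). At distance $e^{-\ell}$ from $x_0$, the flat model has relative error $e^{-\ell}$. If the order of vanishing is at most $M$, then among $\ell$ consecutive scales there is one where a strip of width about $M/\ell$ suffices in Proposition \ref{cyl}. The loss $e^{CM/\ell}$ is then compensated by taking $\ell$ of order $\sqrt M$. The same balance occurs in Newman's rational approximation of $|x|$ \cite{Ne}.

\begin{proposition}\label{local}
If $L\ge2$ and $\Psi$ is a cascade with $|\Psi|_0\ge e^{-L}$, then
\[
\|\psi_0\|_{L^2(\gamma\times(-1,1))}\ge e^{-C\Phi(L)} .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} We choose the parameters. Let $M\le CL$ be given by Proposition \ref{order}. We may enlarge it, so we assume that it exceeds a large constant. In case (I) we take $N=16M$. In case (II), \eqref{rec} bounds any norm of $\psi_k$ by $C^k$ times the largest of the norms of $\psi_0,\dots,\psi_{N-1}$. After multiplying $M$ by a constant, we may then assume that $N\le M$ and that only indices $k<N$ occur in \eqref{van}. In both cases we define
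\[
R=\big\lceil\sqrt M+N\log M\big\rceil,\qquad K=100M+N+R+1,\qquad D=2K,
\]
\[
a=C_1N,\qquad\ell=400\,C_1^2NR,\qquad\kappa=100M/\ell .
\]
The large integer $C_1$ will be fixed at the end, and until then the constants $C$ do not depend on it. Since $M\le R^2$ and $N\le16M$, we have
\begin{equation}\label{par}
D^N\le e^{CR},\qquad\kappa(a+1)^2\le NR,\qquad\kappa+K\le M\ell,\qquad a+1\le\ell/2 .
\end{equation}
We take $C_1$ so large that $e^{-\ell}\le r_0$, that $\beta\le e^{\ell/2}$, and that the part of $\Gamma_2$ in $\{|z|<e^{-\ell}\}$ lies in $\gamma$.

For $-3\ell<s<-\ell$, $\theta\in\Sp$ and $0\le k\le N$, we put
\[
\varphi_k=\xi^K\psi_k,\qquad W_k(s,\theta)=(\beta e^s)^k\varphi_k(e^s\theta),\qquad W=(W_0,\dots,W_{N-1}).
\]
The factor $\xi^K$ moves the degrees of homogeneity into the range of Lemma \ref{pencil}.

\textbf{Step 2.} We select a scale. Let $\mu(s)=Ks+\kappa(s+2\ell)^2$, and for integers $-3\ell\le j<-\ell$ let
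\[
F(j)^2=\int_j^{j+1}\!\!\int_\Sp e^{-2\mu(s)}\big(|W|^2+|\nabla_{s,\theta}W|^2\big).
\]
We have $|\xi|\le e^s$, $ds\,d\theta=|z|^{-m}dz$ and $\|\psi_k\|_{H^1}\le2^{-k}$. Therefore
\begin{equation}\label{up}
F(j)\le e^{C\ell-\kappa\ell^2/9}\le e^{-10M\ell}\qquad\text{if }|j+2\ell|\ge\ell/2 .
\end{equation}
Next let $r=e^{-2\ell}$. The annulus $r<|z|<er$ contains $B_r^+\times\{r<|\xi|<2r\}$, and on this set $|\xi|^Ke^{-\mu}\ge e^{-K-\kappa}$. We keep only the component $k$ given by \eqref{van}, for which $k\le M$ and $k<N$. This gives
\begin{equation}\label{low}
F(-2\ell)\ge cN^{-1}e^{-K-\kappa}\,r^{k+1}\,r^M\ge e^{-6M\ell}.
\end{equation}
Let $F_*=F(s_*)$ be the maximum of $F$. By \eqref{up} and \eqref{low}, we have $F_*\ge e^{-6M\ell}$ and $|s_*+2\ell|<\ell/2$.

Let $F_N(j)$ be defined as $F(j)$, with the first omitted component $W_N$ in place of $W$. We claim that
\begin{equation}\label{top}
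F_N(j)\le Ce^{-\ell}F_*\qquad\text{for all }j .
\end{equation}
In case (I), the bounds used for \eqref{up} give $F_N(j)\le e^{C\ell}(\beta e^{-\ell})^N\le e^{-7M\ell}$. In case (II) we use instead that $W_N=\sum_{i<N}c_i(\beta e^s)^{N-i}W_i$.

\textbf{Step 3.} We apply the model estimate at this scale. Let $d=\mu'(s_*)$. Then $|d-K|\le100M$, so that $N+R+1\le d\le D-R-1$. For $|s|<a+1$ we define
\[
\widetilde W(s)=e^{-\mu(s_*)-d\,s}\,W(s_*+s)=e^{\kappa s^2}\big(e^{-\mu}W\big)(s_*+s).
\]
The maximality of $F_*$ and \eqref{par} give
\begin{equation}\label{Wt}
F_*\le CD\|\widetilde W\|_{H^1((0,1)\times\Sp)},\qquad\|\widetilde W\|_{H^1(\{|s|<a+1\})}\le\sqrt a\,e^{CNR}F_* .
\end{equation}
In the coordinates at $x_0$, the weak form of \eqref{casc} for $\varphi_k$ reads
\[
\int_{z_n>0}G\nabla\varphi_k\cdot\nabla\overline\eta+\beta\int_{z_n=0,\ z_1>0}\sigma\,\varphi_{k+1}\overline\eta=0,
\]
where $\sigma$ is the surface density and $|G-I|+|\sigma-1|\le C|z|\le Ce^{-\ell}$. We take $\eta=(\beta e^s)^ke^{(2-m)s}\eta_k(s,\theta)$ and sum over $k<N$. If we had $G=I$, $\sigma=1$ and $W_N=0$, this would be exactly $P(\partial_s)W=0$. We move the three discrepancies to the right-hand side and pass to $\widetilde W$. The derivatives of the exponential factors contribute at most a factor $CD^2$.

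Let $U=\chi\widetilde W$, where $\chi(s)$ equals $1$ on $[-a,a]$, is supported in $(-a-1,a+1)$, and has first and second derivatives bounded by $C$. Then $P(\partial_s+d)U=f_0+f_++f_-$. Here $f_0=\chi P(\partial_s+d)\widetilde W$, and $f_\pm$ are the commutator terms, which are supported in $a\le\pm s\le a+1$. By \eqref{top}, \eqref{Wt} and the trace theorem,
\[
\|f_0\|_*\le\sqrt a\,e^{CNR-\ell}F_*,\qquad\|e^{\mp Rs}f_\pm\|_{L^2}\le\sqrt a\,e^{CNR-aR}F_* .
\]
Moreover $|\xi|^Ke^{-\mu}\le1$, so that $\|U_0\|_{L^2(\R\times\Sigma_2)}\le e^{C\ell}\|\psi_0\|_{L^2(\gamma\times(-1,1))}$. Since $\ell\ge aR=C_1NR$, Proposition \ref{cyl}, \eqref{par} and \eqref{Wt} yield
\[
F_*\le\sqrt{C_1N}\,e^{(C-C_1)NR}F_*+e^{C\ell}\|\psi_0\|_{L^2(\gamma\times(-1,1))}.
\]
We fix $C_1$ so that the first coefficient is at most $1/2$ for all $N,R\ge1$. Then \eqref{low} gives $\|\psi_0\|_{L^2(\gamma\times(-1,1))}\ge e^{-CM\ell}$. Finally,
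\[
M\ell\le CMN\big(\sqrt M+N\log M\big)\le C\Phi(L)
\]
in both cases.
\end{proof}

\begin{proposition}\label{obs}
Let $T\le1$ and $L\ge2/T$, and let $\cA\subset[0,\am]$ be finite. For all $f_\alpha\in H$, the adjoint states $p_\alpha(t)=e^{-tA_\alpha}f_\alpha$ satisfy
\begin{equation}\label{obsineq}
\Big(\sum_{k\ge0}\Big\|\sum_{\alpha\in\cA}\Big(\frac\alpha\beta\Big)^kp_\alpha(T)\Big\|_H^2\Big)^{1/2}\le e^{C\Phi(L)}\Big\|\sum_{\alpha\in\cA}p_\alpha\Big\|_{\cQ}+e^{-L}\sum_{\alpha\in\cA}\|f_\alpha\|_H .
\end{equation}
This holds with $\Phi(L)=L^3\log L$ and $C$ independent of $\cA$. It also holds with $\Phi(L)=L^{3/2}$ and $C$ depending on $\cA$.
\end{proposition}

\begin{proof}
We normalize $\sum\|f_\alpha\|_H=1$. The left-hand side is then at most $2$, and we may assume that it is at least $e^{-L}$. The cascade \eqref{mom} satisfies $|\Psi|_0\ge e^{-CL}$. So Proposition \ref{local} gives $\|\psi_0\|_{L^2(\gamma\times(-1,1))}\ge e^{-C\Phi(L)}$.

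The function $h(t)=\sum p_\alpha(t)|_\gamma$ is holomorphic with values in $L^2(\gamma)$, and it is bounded by $C/\sqrt T$ for $|t-T|\le3T/4$. On $\gamma$ we have
\[
\psi_0(\cdot,y)=e^{-C/T}\sum_{j\ge0}\frac{(-y^2)^j}{(2j)!}\,h^{(j)}(T).
\]
We use Cauchy's estimates, and then the two-constants theorem in the disc slit along $[T/2,T]$. On this segment, the bound for $h'$ allows us to replace the supremum norm by a power of the $L^2$ norm. With an absolute constant $\vartheta>0$, we obtain
\[
\|\psi_0\|_{L^2(\gamma\times(-1,1))}\le e^{C/T}\sup_{|t-T|\le T/2}\|h(t)\|_{L^2(\gamma)}\le e^{C/T}\|h\|^\vartheta_{L^2(\gamma\times(T/2,T))}.
\]
Hence
\begin{equation}\label{hlow}
\|h\|_{L^2(\gamma\times(T/2,T))}\ge e^{-C\Phi(L)},
\end{equation}
and \eqref{obsineq} holds.
\end{proof}

\section{Simultaneous Control of the Systems $S_\alpha$ for Bounded $\alpha$}

\begin{lemma}\label{dual}
Let $T$, $L$, $\cA$, $\Phi$ and $C$ be as in Proposition \ref{obs}. Suppose that $v_\alpha=\sum_k(\alpha/\beta)^kv^{(k)}$ with $\sum_k\|v^{(k)}\|_H^2\le1$. Then there is $q\in\cQ$ such that
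\[
\|q\|_\cQ\le e^{C\Phi(L)},\qquad\|u_\alpha(T)\|_H\le e^{-L}\quad\forall\alpha\in\cA .
\]
With $\Phi(L)=L^3\log L$, the same is true for $\cA=[0,\am]$.
\end{lemma}

\begin{proof}
From \eqref{var} we have
\begin{equation}\label{green}
(u_\alpha(T),f_\alpha)_H=(v_\alpha,p_\alpha(T))_H-\int_0^T\!\!\int_\gamma q(t)\,p_\alpha(T-t).
\end{equation}
The linear form $(f_\alpha)\mapsto\sum_\alpha(v_\alpha,p_\alpha(T))_H$ is bounded by the left-hand side of \eqref{obsineq}, and so by the right-hand side. By the Hahn--Banach theorem it can be written as
\[
\int_0^T\!\!\int_\gamma q(t)\sum_\alpha p_\alpha(T-t)+\sum_\alpha(e_\alpha,f_\alpha)_H ,
\]
with $\|q\|_\cQ\le e^{C\Phi(L)}$ and $\max_\alpha\|e_\alpha\|_H\le e^{-L}$. By \eqref{green}, $u_\alpha(T)=e_\alpha$.

For $\Phi(L)=L^3\log L$ the constant does not depend on $\cA$. Hence the weakly compact sets $\{q:\|q\|_\cQ\le e^{C\Phi(L)},\ \|u_\alpha(T)\|_H\le e^{-L}\}$, $\alpha\in[0,\am]$, have the finite intersection property. So they have a common point.
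\end{proof}

We need two more standard facts. First, \eqref{var} is well posed for all complex $\alpha$, because
\[
|\alpha|\int_\Gamma|\eta|^2\le\tfrac12\|\nabla\eta\|_H^2+C(1+|\alpha|^2)\|\eta\|_H^2 .
\]
For a fixed initial temperature $v$ and a fixed flux $q$, the final state is therefore entire in $\alpha$. With $C$ depending on $T$, it satisfies
\begin{equation}\label{entire}
\|u_\alpha(T)\|_H\le Ce^{C|\alpha|^2}\big(\|v\|_H+\|q\|_{L^2(\Gamma_2\times(0,T))}\big).
\end{equation}
Second, a solution of the heat equation, or of $-\Delta e=\lambda e$, vanishes identically if its trace and its flux vanish on a nonempty open subset of $\Gamma$. Indeed, its extension by zero across this subset is still a solution, hence analytic in $x$. We refer to this as unique continuation. By (J), $\Gamma_1$ contains such an open subset.

\begin{theorem}\label{main1}
Assume (J), and let $T>0$ and $1\le\am<\infty$.
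\begin{itemize}
\item[i)] Let $\alpha\mapsto v_\alpha\in H$ be real analytic on $[0,\am]$. There is $C$, depending also on $T$ and on this family, such that for every $L\ge2$ some $q\in\cQ$ satisfies
\[
\sup_{0\le\alpha\le\am}\|u_\alpha(T)\|_H\le e^{-L},\qquad\|q\|_\cQ\le\exp\big(CL^3\log L\big).
\]
\item[ii)] Let $v_\alpha$ be the constant function $1/(1+\alpha)$. There is $c>0$, depending also on $T$, such that for all large $L$ every $q\in\cQ$ with $\sup_{0\le\alpha\le1}\|u_\alpha(T)\|_H\le e^{-L}$ satisfies
\[
\|q\|_\cQ\ge\exp(cL\log L).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The semigroups $e^{-tA_\alpha}$ are contractions, so we may assume $T\le1$. The Chebyshev series of $v_\alpha$ on $[0,\am]$ converges geometrically. Hence there is a polynomial $\sum_{k\le CL}(\alpha/\beta)^kv^{(k)}$ that is uniformly within $e^{-L}/2$ of $v_\alpha$, and whose coefficients satisfy $\sum\|v^{(k)}\|_H^2\le e^{CL}$. We normalize this polynomial and apply Lemma \ref{dual}, with a large multiple of $L$ in place of $L$. This gives a flux of the required size that brings the polynomial data within $e^{-L}/2$ of zero. By contractivity, the rest of the data contributes at most $e^{-L}/2$.

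(ii) By linearity, $U(\alpha)=(1+\alpha)u_\alpha(T)$ is the sum of $e^{-TA_\alpha}1$ and of $1+\alpha$ times the response to $q$. So $U$ is entire, and $U(-1)=e^{-TA_{-1}}1$ is nonzero and independent of $q$. We have $\|U\|_H\le2e^{-L}$ on $[0,1]$. By \eqref{entire}, we have $\|U\|_H\le(1+\|q\|_\cQ)e^{CL}$ on the circle $|\alpha|=\sqrt L$.

In the disc slit along $[0,1]$, the harmonic measure of this circle at the point $-1$ is at most $C/\log L$. This follows by comparison with the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. Since $\log\|U\|_H$ is subharmonic, for large $L$ we get
\[
-C\le-\frac L2+\frac C{\log L}\big(\log(1+\|q\|_\cQ)+CL\big),
\]
which proves (ii).
\end{proof}

\begin{theorem}\label{main2}
Assume (J), and let $\cA$ be a bounded subset of $[0,\infty)$.
\begin{itemize}
\item[i)] If $\cA$ is finite, there is $C$, depending also on $\cA$, with the following property. For every $T\in(0,1]$ and all initial temperatures $v_\alpha\in H$, some $q\in\cQ$ satisfies
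\[
u_\alpha(T)=0\quad\forall\alpha\in\cA,\qquad\|q\|_\cQ\le e^{C/T^3}\max_{\alpha\in\cA}\|v_\alpha\|_H .
\]
\item[ii)] Let $\cA$ be infinite, let $T>0$ and let $v_\alpha=v$ for all $\alpha$. If some flux $q\in L^2(\Gamma_2\times(0,T))$ gives $u_\alpha(T)=0$ for all $\alpha\in\cA$, then $v=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We normalize $\max\|v_\alpha\|_H=1$. By Lagrange interpolation, any data on $\cA$ are the values of a polynomial in $\alpha/\beta$, with coefficients bounded by a constant times the data. So Lemma \ref{dual} gives the following for every $L\ge2$. In time $2/L$, one flux reduces $\max_\alpha\|u_\alpha\|_H$ by the factor $e^{-L}$, and its norm is at most $e^{C_0L^{3/2}}$ times the initial value of this maximum.

We iterate in time, in the manner of \cite{LR,Mi}. We fix $c>0$ with $C_0\sqrt c\le1/48$, and we use successively $L_j=cj^2$ for $j\ge j_0=1+\lceil2/(cT)\rceil$. The total time is $T'=\sum_{j\ge j_0}2/L_j\le T$. Before step $j$, the states are bounded by
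\[
\exp\Big(-c\sum_{j_0\le i<j}i^2\Big)\le\exp\big(cj_0^3-cj^3/24\big).
\]
The flux used in step $j$ therefore has norm at most $\exp(cj_0^3-cj^3/48)$. We join these fluxes and extend by zero after $T'$. The resulting $q$ has norm at most $e^{C/T^3}$. The states are continuous with values in $H$, so they vanish at $T'$ and hence at $T$.

(ii) The entire function $\alpha\mapsto u_\alpha(T)$ vanishes on a set with an accumulation point, hence for all $\alpha$. We fix $s>0$ and consider the Steklov problem
\[
a_0(e_j,\eta)+s(e_j,\eta)_H=\sigma_j\int_{\Gamma_1}e_j\eta\qquad\forall\eta\in V .
\]
Its Neumann-to-Dirichlet operator on $L^2(\Gamma_1)$ is compact, positive and injective. Hence $\sigma_j>0$, and the traces of the $e_j$ form a basis of $L^2(\Gamma_1)$. We test \eqref{var} with $e^{-st}e_j$, once for $\alpha=-\sigma_j$ and once for $\alpha=0$. Both final states vanish, so we obtain
\[
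0=(v,e_j)_H-\int_0^T\!\!\int_{\Gamma_2}e^{-st}q\,e_j=\sigma_j\int_0^T\!\!\int_{\Gamma_1}e^{-st}u_0\,e_j ,
\]
where $u_0$ is the state for $\alpha=0$. As $j$ and $s$ are arbitrary, $u_0=0$ on $\Gamma_1\times(0,T)$. Its flux also vanishes there. By unique continuation $u_0=0$, and so $v=0$.
\end{proof}

\begin{remark}
Consider \eqref{Sa} with $g=0$, an exterior temperature $b\in L^2(\Gamma_1)$ and a fixed initial temperature $v$. For $\alpha>0$ and $q=0$, the steady state is $w_\alpha=\overline b+\widetilde w_\alpha$, where $\overline b$ is the mean of $b$. The function $\widetilde w_\alpha$ solves $a_\alpha(\widetilde w_\alpha,\eta)=\alpha\int_{\Gamma_1}b\eta$ in the subspace of $V$ of functions with zero mean on $\Gamma_1$. The form $a_0$ is coercive there, so $w_\alpha$ extends analytically to $[0,\am]$. We can thus apply Theorem \ref{main1} to $v_\alpha=v-w_\alpha$. One flux of norm at most $\exp(CL^3\log L)$ brings every $S_\alpha$, $0<\alpha\le\am$, within $e^{-L}$ of its own steady state.
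\end{remark}

\begin{remark}
Parts i) of both theorems also hold with $q=0$ and a distributed control $g$ supported in $\omega=\Omega\cap B(x_0,2\varrho)$. Indeed, we have $\|\eta\|^2_{L^2(\gamma)}\le C\|\eta\|_{L^2(\omega)}\|\eta\|_V$. So \eqref{hlow} implies the same lower bound for $\sum p_\alpha$ in $L^2(\omega\times(T/2,T))$, and the rest of the proofs is unchanged.
\end{remark}

\section{Simultaneous Control of the Systems $S$ and $S_\alpha$}

We finally allow every coefficient, including $\alpha=\infty$. For fixed data, $u_\alpha(T)$ is continuous on the compact interval $[0,\infty]$. At $\alpha=\infty$ this is the convergence studied in \cite{TBG}. In our setting, the energy estimate shows that the states converge weakly to the state of $S$, and the energy identity makes the convergence at time $T$ strong. In the next theorem the support of the flux need not reach the junction.

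\begin{theorem}\label{main3}
Assume (J), and let $\gamma'\subset\Gamma_2$ be any nonempty open subset of $\Gamma$. Let $v_\alpha$ and $z_\alpha$ be continuous maps from $[0,\infty]$ to $H$. For all $T,\varepsilon>0$ there is $q\in L^2(\gamma'\times(0,T))$ such that
\[
\sup_{0\le\alpha\le\infty}\|u_\alpha(T)-z_\alpha\|_H\le\varepsilon .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that eigenfunctions with a common eigenvalue $\lambda$ and distinct coefficients are linearly independent. For finite $\alpha\ne\alpha'$, Green's formula gives $(\alpha-\alpha')\int_{\Gamma_1}e\,e'=0$. So their traces on $\Gamma_1$ are orthogonal, and they are nonzero by unique continuation. For $\alpha=\infty$ the trace is zero. Taking traces in a linear relation thus removes the terms with finite $\alpha$, and then the remaining term vanishes too.

Let $\lambda_k(\alpha)$ be the $k$-th eigenvalue of $A_\alpha$. By the min-max principle it is nondecreasing on $[0,\infty]$. It is strictly increasing, because otherwise $L^2(\Gamma_1)$ would contain uncountably many orthogonal nonzero traces. By analytic perturbation theory \cite[Chapter VII]{Ka}, we can choose orthonormal bases of eigenfunctions $e_k(\alpha)$ that are Borel functions of $\alpha$.

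\textbf{Step 2.} By linearity, it suffices to show that the final states reached from $v_\alpha=0$ are dense in $C([0,\infty];H)$. A functional that annihilates them has the form $f_\alpha\,d\mu(\alpha)$, where $\mu$ is a finite positive measure and $\|f_\alpha\|_H\le1$. By \eqref{green}, with $\gamma'$ in place of $\gamma$, the solution of the heat equation
\[
p(t)=\int e^{-tA_\alpha}f_\alpha\,d\mu(\alpha)
\]
vanishes on $\gamma'\times(0,T)$. Its flux vanishes there as well. By unique continuation and analyticity in time, $p(t)=0$ for all $t>0$.

\textbf{Step 3.} Let $c_k(\alpha)=(f_\alpha,e_k(\alpha))_H$. Let $\mu_k$ be the image of $\mu$ under $\lambda_k$, and let $\rho_k$ be its density with respect to $\overline\mu=\sum2^{-k}\mu_k$, taken to be zero outside the range of $\lambda_k$. Then
\[
0=p(t)=\int e^{-t\lambda}\sum_k\rho_k(\lambda)\,(c_ke_k)\big(\lambda_k^{-1}(\lambda)\big)\,d\overline\mu(\lambda)\qquad\forall t>0 .
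\]
Since $\lambda_k(\alpha)\ge\lambda_k(0)$ and $\sum_ke^{-t\lambda_k(0)}<\infty$, the integral converges absolutely and the sum is finite for each $\lambda$. By uniqueness of the Laplace transform, the sum vanishes for $\overline\mu$-almost every $\lambda$. By Step 1, so does each of its terms. Therefore every $c_k$ vanishes $\mu$-almost everywhere, and the functional is zero.
\end{proof}

\end{document}
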